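\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Reg}{\text{\textsc{Reg}}}
\newcommand{\Ebeat}{\mathcal{E}^{\mathrm{beat}}_t}
\newcommand{\Eswap}{\mathcal{E}^{\mathrm{swap}}_t}
\newcommand{\Ecomp}{\mathcal{E}^{\mathrm{comp}}_t}
\newcommand{\id}{\mathrm{id}}

\begin{document}

\title{Proper Calibeating with Many States and Few Decisions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A forecaster announces distributions over a finite set of states, and users whose utilities he does not know best reply to them. We ask what can be guaranteed \emph{independently of the number of states} to users with at most $k$ decisions and utilities in $[0,1]$. Errors are in expectation, for the worst utility and sequence. With a reference sequence that takes $|B|$ values, the optimal error of proper complete calibeating after $t\ge 2|B|$ periods is of order $\min\{1,\ln k/\ln(t/|B|)\}$, for every $k\ge2$. Requiring only no swap regret within each reference bin gives the same order for every $k\ge3$, whereas for $k=2$ the order is $\sqrt{|B|/t}$. The lower bound for complete calibeating uses polynomially many states in $t$. The one for swap regret uses exponentially many; without a reference, polynomially many suffice when $k$ is at least polylogarithmic in $t$. Proper calibeating alone is exponentially faster: a randomly weighted average of past states has error $O(\sqrt{|B|k\ln k/t})$, which for fixed $B$ is optimal up to the factor $\sqrt{\ln k}$.
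\end{abstract}

\tableofcontents

\section{Introduction}

A public forecast serves users whose objectives the forecaster does not know. Each user takes the decision that is best if the forecast is correct, and hopes not to regret it. Since Foster and Vohra (1997, 1998) it has been known that one forecasting procedure can fulfill this hope for all users and all sequences of states.

Foster and Hart (2026) study such guarantees in the presence of a reference sequence, such as the announcements of a rival forecaster. The forecasts \emph{properly calibeat} the reference if no user could have done better with a rule that depends on the reference. They do so \emph{completely} if no user could have done better with a rule that depends on both the reference and the forecast. Between the two lies the absence of \emph{swap regret}, where the rule may depend on the reference and on the decision actually taken. Foster and Hart achieve proper complete calibeating by working on a grid of the simplex of forecasts, and so the time required grows quickly with the number of states.

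Often, however, the state is a long description that never repeats: a weather map, or the actions of all the other players in a large game. Each user, on the other hand, has only a few decisions. A user with $k$ decisions who learns on her own needs to track only $k$ payoffs, and can keep her swap regret after $t$ periods at $O(\sqrt{k\ln k/t})$, whatever the state space (Blum and Mansour 2007). We therefore ask:

\begin{quote}
\emph{How fast can one forecaster serve all users with $k$ decisions, when there is no bound on the number of states?}
\end{quote}

We take utilities in $[0,1]$, and measure the expected error for the worst utility and the worst sequence. A guarantee that does not depend on the number of states is called \emph{state-free}. Let $B$ be the set of values of the reference, and let $t\ge2|B|$.

\textbf{Complete calibeating takes exponential time.} For every $k\ge2$, the optimal state-free error of proper complete calibeating is of order
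\[
\min\left\{1,\frac{\ln k}{\ln(t/|B|)}\right\}
\]
(Theorem \ref{th:comp}). A small error $\varepsilon$ thus takes $|B|\,k^{\Theta(1/\varepsilon)}$ periods. The lower bound needs a number of states that is polynomial in $t$.

\textbf{With three decisions, swap regret is just as hard.} One might blame this on the strength of the benchmark, which may treat every distinct forecast differently. Our main result (Theorem \ref{th:swap}) is that the same lower bound holds for swap regret as soon as $k\ge3$. A user with three decisions needs about $1/\varepsilon^2$ periods on her own, but a state-free forecaster needs $e^{\Theta(1/\varepsilon)}$ periods to serve all such users.

The proof for $k=3$ uses exponentially many states in $t$ and very small utility differences. Neither is the source of the difficulty, as we show already without a reference. When $k$ is at least a constant times $\ln^7t$, the sharp bound holds with $O(t^3)$ states. With three decisions and only $10t$ states, the swap regret is still at least of order $1/\ln^2t$, even for users whose replies may be suboptimal by a small multiple of that amount.

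\textbf{Proper calibeating takes polynomial time.} The simple procedure of Foster and Hart (2023) forecasts the average state in the current reference bin; it is not proper calibeating (Foster and Hart 2026). We show that putting random weights into this average gives a state-free error of $O(\sqrt{|B|k\ln k/t})$ (Theorem \ref{th:beat}). This is optimal for fixed $k$, and optimal up to $\sqrt{\ln k}$ for fixed $B$. For two decisions the same procedure controls swap regret, and so the threshold of three decisions is exact.

For fixed $k$ and $B$, the optimal state-free errors are therefore of the following orders:
\[
\begin{array}{|l|c|c|}
\hline
 & k=2 & k\ge3\\ \hline
\text{proper calibeating} & 1/\sqrt t & 1/\sqrt t\\
\text{swap regret} & 1/\sqrt t & 1/\ln t\\
\text{proper complete calibeating} & 1/\ln t & 1/\ln t\\ \hline
\end{array}
\]

\subsection{Related Work}

Forecasts that give all users low external regret were studied by Kleinberg, Paes Leme, Schneider, and Teng (2023) and Luo, Senapati, and Sharan (2024). Chen, Huang, Jordan, and Luo (2026) and Fichtl, Guzm\'an, and Mehta (2026) connect this to calibeating. For swap regret, see Noarov, Ramalingam, Roth, and Xie (2025), Roth and Shi (2024), and, for two states, Hu and Wu (2024). Rivkin et al.\ (2026) obtain swap regret of order $\sqrt{k\ln t/t}$ times a polynomial in the number of states. Our results show that this polynomial cannot be replaced by a power of the logarithm, even at the cost of a smaller power of $t$ and even for three decisions.

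Calibration in high dimension was made practicable for fixed accuracy by Peng (2025) and Fishelson, Golowich, Mohri, and Schneider (2025). The latter procedure does not depend on the norm, and so the existence of state-free guarantees is implicit there. Our upper bound for complete calibeating is an adaptation of the harmonic-weights procedure of Fishelson and Mohri (2026) and of its analysis by the Hilbert transform; we claim no novelty for that method.

The closest lower bound is due to Tang (2026): calibrating $d\ge\varepsilon^{-3}$ events in the maximum norm takes $d^{\Omega(1/\varepsilon)}$ periods. He points to weaker, decision-based guarantees as an alternative. A lower bound on calibration does not give one on swap regret, and our bounds concern exactly those weaker guarantees, down to two or three decisions. We share with that literature the use of nested time scales, which also appears in Dagan, Daskalakis, Fishelson, and Golowich (2024) and Peng and Rubinstein (2024). Options that expire one after another appear in Hazan and Koren (2016) and in Tang (2026). What is new is that the difficulty comes from the forecaster's ignorance of the utility, together with the constructions that exploit it with few decisions.

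Random weights on past observations are the idea of the Bayesian bootstrap (Rubin 1981). Li and Tewari (2018) showed that best replying to a random subsample of the past has no external regret. Our bound has a lower power of $k$ than theirs and no logarithm in $t$. Its proof follows the perturbation approach of Hannan (1957), in the smoothing form of Abernethy, Lee, Sinha, and Tewari (2014).

\subsection{Outline of the paper}

Section \ref{s:setup} defines the three errors. Section \ref{s:free} defines state-free guarantees and collects two tools for the lower bounds. Sections \ref{s:comp}, \ref{s:swap}, and \ref{s:beat} treat proper complete calibeating, swap regret, and proper calibeating. The Appendix contains one deferred estimate.

\section{The Setup}\label{s:setup}

\subsection{Forecasts and Decisions}

Let $A$ be a finite set of \emph{states}, viewed as the vertices of the set $C:=\Delta(A)$ of \emph{forecasts}. Functions on $A$ are extended linearly to $C$. Let $B$ be a finite set. In period $s=1,2,\ldots$ the reference $b_s\in B$ is announced, the forecaster issues $c_s\in C$, and the state $a_s\in A$ is revealed. A \emph{procedure} $\zeta$ specifies, measurably, the distribution of $c_s$ given $b_s$ and the past. The case $|B|=1$ is that of no reference.

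A user has a set $X$ of decisions and a utility $u:A\times X\to[0,1]$.\footnote{Foster and Hart (2026) normalize by the Euclidean norm over states. For a fixed $A$ this changes only constants. We bound the payoff in each state, so that the stakes do not shrink as $A$ grows.} In period $s$ she takes a decision $x_s$ that maximizes $u(c_s,\cdot)$, breaking ties by a fixed order. We write $\mathcal U_k$ for the utilities with $|X|\le k$, where $k\ge2$.

\subsection{Three Errors}

A \emph{binning} $\mathbf i=(i_s)$ assigns a bin $i_s$ to each period. The regret with respect to $\mathbf i$ is
\[
\Reg^u_t(\mathbf c;\mathbf i):=\max_{\xi}\frac1t\sum_{s=1}^t\big[u(a_s,\xi(i_s))-u(a_s,x_s)\big],
\]
where $\xi$ ranges over the maps from bins to decisions. Refining the binning can only increase it, and so
\begin{equation}\label{eq:chain}
\Reg^u_t(\mathbf c;\mathbf b)\le\Reg^u_t(\mathbf c;\mathbf b\times\mathbf x)\le\Reg^u_t(\mathbf c;\mathbf b\times\mathbf c).
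\end{equation}
These are the \emph{calibeating error}, the \emph{swap regret}, and the \emph{complete calibeating error}.

In the notation of Foster and Hart (2026, Section 6), the first and the third are $\mathcal B^L_t(\mathbf c)-\mathcal R^L_t(\mathbf b)$ and $\mathcal B^L_t(\mathbf c)-\mathcal R^L_t(\mathbf b\times\mathbf c)$, where $L$ is the proper scoring rule induced by $u$. When $|B|=1$, the three quantities are the external regret, the usual swap regret, and the $L$-calibration score.

\section{``State-Free'' Guarantees}\label{s:free}

Define
\[
\Ecomp(A,B,k):=\inf_\zeta\ \sup_{u\in\mathcal U_k}\ \sup_{\mathbf a\in A^t,\,\mathbf b\in B^t}\E\big[\Reg^u_t(\mathbf c;\mathbf b\times\mathbf c)\big],
\]
and define $\Eswap$ and $\Ebeat$ in the same way with $\mathbf b\times\mathbf x$ and $\mathbf b$. The expectation is over the forecaster's randomization, and the order of the quantifiers is that of Foster and Hart (2026). The optimal \emph{state-free} error is the supremum of this quantity over all finite $A$. In our lower bounds the procedure may depend on $A,B,k$, and $t$.

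Throughout, $t\ge2|B|$, and $M$ denotes a sufficiently large absolute constant, which may change from line to line. Put
\[
\rho(k,n):=\min\{1,\ln k/\ln n\}.
\]
In the lower bounds we use utilities with values in $[-2,2]$; rescaling them to $[0,1]$ divides all regrets by $4$.

\subsection{Fresh States}

With many states the forecaster cannot guess the future ones, and so a forecast is essentially a weighting of past periods. For distinct states $a_1,\ldots,a_t$ put
\[
w_s(r):=c_s(a_r),\qquad \Lambda:=\sum_{s=1}^t\sum_{r=s}^tw_s(r).
\]

\begin{lemma}\label{l:fresh}
Let $|A|\ge t$. For every procedure and every $\mathbf b$ there are distinct states $a_1,\ldots,a_t$ such that $\E\Lambda\le t^2/|A|$.
\end{lemma}

\begin{proof}
Draw the states uniformly without replacement. Given the past and $c_s$, each $a_r$ with $r\ge s$ is uniform over $|A|-s+1$ states. Hence $\sum_{r\ge s}w_s(r)$ has expectation at most $(t-s+1)/(|A|-s+1)\le t/|A|$. Some sequence of states does at least as well as this average.
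\end{proof}

We fix such a sequence in the lower bounds. The distribution of the forecasts is then fixed too, and it does not depend on the utility. It thus suffices to find a \emph{random} utility, independent of the forecasts, whose expected regret is large.

\subsection{Dated Decisions}

Put $\eta:=1/(10^4t)$ and $\theta:=\eta^2/(100t^3)^3$.

A \emph{scheme} consists of an ordered set $X_0$ of $k_0\le100t^3$ decisions and random vectors $y_1,\ldots,y_t\in[-1,1]^{X_0}$. Independently, give the $i$th decision $x$ a number $\gamma(x)$ that is uniform on $[-\eta i/k_0,-\eta(i-1)/k_0]$. Thus $\gamma$ takes values in $[-\eta,0]$ and is almost surely strictly decreasing. The utility of the scheme is
\begin{equation}\label{eq:scheme}
u(a_r,x):=y_r(x)+\gamma(x),\qquad u(a,x):=\gamma(x)\ \text{ for all other }a.
\end{equation}

\emph{Dates} are numbers $\tau_s\in\{0,\ldots,s-1\}$ that are determined by the forecasts. The \emph{dated score} of $x$ in period $s$ is
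\[
\gamma(x)+\sum_{r=1}^{\tau_s}w_s(r)y_r(x),
\]
and the \emph{dated decision} $\hat x_s$ is its maximizer. Period $s$ is \emph{well dated} if $\sum_{r>\tau_s}w_s(r)\le\theta/4$.

\begin{lemma}\label{l:dated}
Condition on the forecasts and on $y$. If period $s$ is well dated, then with probability at least $1-\eta$ we have $u(c_s,\hat x_s)>u(c_s,x)+\theta/2$ for all $x\ne\hat x_s$.
\end{lemma}

\begin{proof}
Two given dated scores are within $\theta$ of each other with probability at most $2\theta k_0/\eta$. This happens for some pair with probability at most $k_0^3\theta/\eta\le\eta$. Each $u(c_s,x)$ is within $\theta/4$ of the dated score of $x$.
\end{proof}

\section{Proper Complete Calibeating}\label{s:comp}

\begin{theorem}\label{th:comp}
\emph{(i)} For all $A$ and $B$ there is a procedure such that, for all $k\ge2$, $u\in\mathcal U_k$, $t\ge2|B|$, $\mathbf a$, and $\mathbf b$,
\[
\E\big[\Reg^u_t(\mathbf c;\mathbf b\times\mathbf c)\big]\le M\rho(k,t/|B|).
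\]
\emph{(ii)} If $k\ge2$ and $|A|\ge Mt^{14}$, then $\Ecomp(A,B,k)\ge\rho(k,t/|B|)/M$.
\end{theorem}

\subsection{Harmonic Weights}

Run the following procedure separately on the periods of each $b\in B$. Divide these periods into epochs $n=1,2,\ldots$, where epoch $n$ has $n$ stages of $n$ periods each. Within epoch $n$, let $z_i$ be the average state in stage $i$, and let $\ell_n:=\sum_{d=1}^n1/d$.

In each period of stage $i$, independently draw a lag $d\in\{1,\ldots,n\}$ with probability $1/(d\ell_n)$. Give the period the \emph{label} $j:=\max\{i-d,0\}$. If $j\le1$, issue a fixed forecast. Otherwise issue the distribution proportional to $\sum_{i'<j}z_{i'}/(j-i')$.

We use the following fact (Ba\~nuelos and Kwa\'snicki 2019). For $q\ge2$, the discrete Hilbert transform $(v_i)\mapsto\big(\sum_{i\ne j}v_i/(i-j)\big)_j$ has norm $\pi\cot(\pi/(2q))\le2q$ on $\ell^q(\mathbb Z)$.

\begin{proof}[Proof of Theorem \ref{th:comp}(i)]
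The binning by reference, epoch, and label refines $\mathbf b\times\mathbf c$, so it suffices to bound its regret. Fix a complete epoch $n$, and put $y_s:=u(a_s,\cdot)-1/2$. Let $\bar y_i$ be the average of $y_s$ over stage $i$. For $j\ge1$ let $Y_j$ be the sum of $y_s$ over the periods with label $j$, and put
\[
F_j:=\sum_{i=j+1}^n\frac{\bar y_i}{i-j},\qquad P_j:=\sum_{i=1}^{j-1}\frac{\bar y_i}{j-i}.
\]
Then $\E Y_j=(n/\ell_n)F_j$, and the decision taken under label $j$ maximizes $P_j$. The total regret under label $j$ is therefore at most
\[
2\Big\|Y_j-\frac n{\ell_n}P_j\Big\|_\infty\le2\|Y_j-\E Y_j\|_2+\frac{2n}{\ell_n}\|F_j-P_j\|_\infty .
\]

If $N_j$ is the number of periods with label $j$, then $\E\|Y_j-\E Y_j\|_2^2\le k\,\E N_j/4$. By the Cauchy--Schwarz inequality, the first terms sum in expectation to at most $\sqrt{kn^3}$. Each coordinate of $F_j-P_j$ is a Hilbert transform, and so H\"older's inequality with $q=2\log_2k$ gives
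\[
\sum_{j=1}^n\|F_j-P_j\|_\infty\le n^{1-1/q}\big(kn\,q^q\big)^{1/q}\le3n\log_2k .
\]
Finally, $\E N_0=n^2/\ell_n$. The expected total regret of the epoch is thus at most
\[
n^2\min\Big\{1,\ \frac{1+6\log_2k}{\ell_n}+\sqrt{k/n}\Big\}\le\frac{Mn^2\ln k}{\ln(n+1)} .
\]
Here we used $\ell_n\ge\ln(n+1)$ and, for $k\le n$, the inequality $\ln(n+1)\le\ln k+\sqrt{n/k}$.

A reference bin with $N$ periods contains $O(N^{1/3})$ epochs, of which only the last may be incomplete, and that one has $O(N^{2/3})$ periods. Its expected total regret is therefore at most $MN\ln k/\ln(N+1)$. Put $R:=t/|B|$. The bins with $N\le\sqrt R$ contain at most $t/\sqrt R\le t/\ln R$ periods in all, and the other bins have $\ln(N+1)\ge(\ln R)/2$. Summing over the bins completes the proof.
\end{proof}

\subsection{Time Scales and Traps}\label{sus:traps}

The idea of the lower bound is as follows. A forecast's date and the period in which it is used are separated at one of a logarithmic number of time scales. Some scale accounts for at least its share of the periods. We choose a utility that punishes separation at this scale and rewards it at no other.

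Let $n:=\lceil t/|B|\rceil$. Cut the periods into consecutive \emph{seasons} of length $n$, the last possibly shorter. Let $\mathbf b$ be constant on each season, with different values on different seasons.

Given an integer $H$ with $2\le H\le n$, put $D:=\lceil\log_Hn\rceil$. Number the periods of each season $0,1,\ldots$, using $D$ digits in base $H$. For $1\le j\le D+1$, a \emph{$j$-block} is a maximal set of periods in one season that agree in the first $j-1$ digits. Thus the $1$-blocks are the seasons, and the $(D+1)$-blocks are single periods. When a level $j\le D$ is fixed, the $j$th digit of period $r$ is its \emph{position} $h(r)\in\{0,\ldots,H-1\}$.

A pair $\tau<s$ \emph{splits at level} $j\ge1$ if $\tau$ and $s$ lie in the same $j$-block and $h(\tau)<h(s)$. It \emph{splits at level} $0$ if $\tau$ precedes the season of $s$; this includes $\tau=0$. Every pair splits at exactly one of the $D+1$ levels.

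We take $H:=2$ if $k<10^6$, and $H:=\min\{n,\lfloor(k/10^4)^{1/5}\rfloor\}$ otherwise. In both cases
\begin{equation}\label{eq:depth}
D+1\le t\qquad\text{and}\qquad\frac1{D+1}\ge\frac{\ln H}{3\ln n}\ge\frac{\rho(k,t/|B|)}M .
\end{equation}

\begin{lemma}\label{l:trap}
Fix a level $j\ge1$. There are a scheme, a family $\Psi$ of maps $X_0\to X_0$ that contains the identity, and a random $\psi_Q\in\Psi$ for each $j$-block $Q$, such that:
\begin{description}
\item[(T1)] The data $(\psi_Q,(y_r)_{r\in Q})$ of different blocks are independent, and $\E y_r=0$.
\item[(T2)] $y_r(\psi_Q(x))\ge y_r(x)$ for all $r\in Q$ and $x\in X_0$.
\item[(T3)] Condition on the forecasts. If $(\tau_s,s)$ splits at level $j$ in block $Q$, then $y_s(\psi_Q(\hat x_s))-y_s(\hat x_s)=1$ with probability at least $1/192$.
\end{description}
If $k<10^6$, then $X_0=\{0,1\}$ and $\Psi$ consists of the identity and the constant map $1$. Otherwise $|X_0|\,|\Psi|\le k$.
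\end{lemma}

\begin{proof}
Give each block an independent uniform sign $\sigma_Q\in\{-1,1\}$.

\emph{Case 1: $k<10^6$.} For $r\in Q$ put $y_r(0):=0$ and $y_r(1):=\sigma_Qh(r)$. Let $\psi_Q$ be the constant map $1$ if $\sigma_Q=1$, and the identity otherwise. Then (T1) and (T2) hold.

In (T3) we have $h(\tau_s)=0$ and $h(s)=1$, so the block $Q$ contributes nothing to the dated scores. The earlier blocks contribute a symmetric random variable to their difference, and $\gamma(0)>\gamma(1)$. Hence $\hat x_s=0$ with probability at least $1/2$, independently of $\sigma_Q$. The probability in (T3) is at least $1/4$.

\emph{Case 2: $k\ge10^6$.} Let $G:=96H^2$ and $X_0:=\{1,\ldots,G\}\times\{0,\ldots,H-1\}$, ordered lexicographically. Independently, give each block a uniform \emph{color} $g_Q\in\{1,\ldots,G\}$, and make it a \emph{slope} or a \emph{ladder} with equal probabilities. For $r\in Q$ put
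\[
y_r(g,h):=\begin{cases}\sigma_Q\,h/H,&\text{if $Q$ is a slope},\\ \sigma_Q\,\one[g=g_Q,\ h\ge h(r)],&\text{if $Q$ is a ladder}.\end{cases}
\]
Let $\psi_Q$ be the constant map $(g_Q,H-1)$ if $Q$ is a ladder with $\sigma_Q=1$, and the identity otherwise. Then (T1) and (T2) hold, and $|X_0||\Psi|=GH(G+1)\le10^4H^5\le k$.

For (T3), condition on $Q$ being a ladder with $\sigma_Q=1$, which has probability $1/4$, and on its color $g$. For an earlier block $Q'$, let $W_{Q'}$ be its total $w_s$-weight, and $W_{Q',h}$ the weight of its periods in position $h$. Summing over the earlier blocks, put
\[
Z:=\sum_{Q'\text{ slope}}\sigma_{Q'}W_{Q'},\qquad Y_h:=\sum_{\substack{Q'\text{ ladder}\\ g_{Q'}=g}}\sigma_{Q'}W_{Q',h},\qquad \beta^2:=\sum_{Q'}W_{Q'}^2 .
\]
Let $h>h(\tau_s)$. The periods of $Q$ up to $\tau_s$ give the same payoff to $(g,h)$ and to $(g,h-1)$. Since $\gamma$ is decreasing, the dated score of $(g,h)$ minus that of $(g,h-1)$ is less than $Z/H+Y_h$.

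Consequently, on the event
\begin{equation}\label{eq:slope}
Z/H+\max_h|Y_h|\le0,
\end{equation}
the dated decision is not of the form $(g,h)$ with $h>h(\tau_s)$. As $h(s)>h(\tau_s)$, it earns $0$ in period $s$, whereas $(g,H-1)$ earns $1$.

It remains to show that (\ref{eq:slope}) has probability at least $1/48$. This is clear if $\beta=0$. Otherwise, $Z$ is symmetric, $\E Z^2=\beta^2/2$, and $\E Z^4\le3(\E Z^2)^2$. The Paley--Zygmund inequality gives $\Prob[Z\le-\beta/2]\ge1/24$. Also $\E\sum_hY_h^2\le\beta^2/(2G)$, and so
\[
\Prob\big[\max_h|Y_h|>\beta/(2H)\big]\le2H^2/G=1/48 .\qedhere
\]
\end{proof}

The slopes are what makes the construction work at every scale of the weights. Whatever noise the forecaster imports from earlier blocks, with probability bounded away from zero it tilts the user toward a decision that is about to expire.

\begin{proposition}\label{p:core}
For any dates there are a scheme with $k_0\le k$ and random maps $\phi_s:X_0\to X_0$ such that the gains $\Gamma_s:=y_s(\phi_s(\hat x_s))-y_s(\hat x_s)$ satisfy
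\[
\frac1t\sum_{s=1}^t\E\,\Gamma_s\ge\frac1{192(D+1)} .
\]
The maps have one of two forms.
\begin{description}
\item[(a)] $k_0=2$, and $\phi_s$ is a constant map determined by $b_s$ and $y$.
\item[(b)] The scheme is that of Lemma \ref{l:trap}, and $\phi_s=\psi_{\tau_s}$, where $\psi_0:=\id$ and $\psi_r:=\psi_Q$ for $r\in Q$.
\end{description}
\end{proposition}

\begin{proof}
Choose a level $j$ at which the expected fraction of the pairs $(\tau_s,s)$ that split is at least $1/(D+1)$. It suffices to show that, given the forecasts, $\E\Gamma_s\ge0$ for all $s$, and $\E\Gamma_s\ge1/192$ when $(\tau_s,s)$ splits at level $j$.

If $j=0$, let $y_r(0):=0$, and let $y_r(1)$ be a uniform sign drawn independently for each season. Let $\phi_s$ select the better decision for the season of $s$. Then $\Gamma_s\ge0$. If $\tau_s$ precedes this season, then $\hat x_s$ is independent of its sign, and $\E\Gamma_s=1/2$.

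If $j\ge1$, use the maps in (b). When $\tau_s$ precedes the $j$-block of $s$, both $\hat x_s$ and $\phi_s$ are independent of $y_s$, and (T1) gives $\E\Gamma_s=0$. When $\tau_s$ lies in that block, (T2) and (T3) apply.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:comp}(ii)]
Let $\tau_s+1$ be the first period in which the pair $(b_s,c_s)$ occurs. Since $c_s=c_{\tau_s+1}$, all periods are well dated when $\Lambda\le\theta/4$. By Lemma \ref{l:fresh}, this fails with probability at most $4t^2/(\theta|A|)$, which is at most $\eta$ when $|A|\ge Mt^{14}$. Apply Proposition \ref{p:core}. By Lemma \ref{l:dated}, $x_s=\hat x_s$ with probability at least $1-2\eta$.

The decision $\phi_s(x_s)$ is constant on each bin of $\mathbf b\times\mathbf c$. Using it in place of $x_s$ gains at least $\Gamma_s-\eta$ when $x_s=\hat x_s$, and at least $\Gamma_s-\eta-4$ always. The expected regret is therefore at least
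\[
\frac1{192(D+1)}-9\eta\ge\frac1{400(D+1)},
\]
and (\ref{eq:depth}) completes the proof.
\end{proof}

\section{Swap Regret}\label{s:swap}

By (\ref{eq:chain}), the upper bound of Theorem \ref{th:comp} holds for swap regret as well. We now show that it cannot be improved.

\begin{theorem}\label{th:swap}
We have $\Eswap(A,B,k)\ge\rho(k,t/|B|)/M$ in each of the following cases:
\begin{description}
\item[(i)] $k\ge3$ and $|A|\ge\exp(Mt^5)$;
\item[(ii)] $|B|=1$, $k\ge M\ln^7t$, and $|A|\ge Mt^3$.
\end{description}
\end{theorem}

For $k\ge3$ the optimal state-free errors thus satisfy, up to absolute constants,
\[
\boxed{\ \text{swap regret}\ \asymp\ \text{complete calibeating error}\ \asymp\ \rho(k,t/|B|)\ }
\]

\subsection{Reading the Date with a Third Decision}

The deviation in Section \ref{sus:traps} depends on the date, whereas a swap sees only the decision. We therefore replace each decision by several copies with almost identical payoffs. The small differences between the copies grow so rapidly over time that the copy chosen is determined by the last period that matters to the forecast.

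\begin{proof}[Proof of Theorem \ref{th:swap}(i)]
Use the seasons of Section \ref{sus:traps} and the states of Lemma \ref{l:fresh}.

\emph{Step 1: the dates.} Let $K:=\exp(4t^3/\eta)$. Take independent $\upsilon_0,\ldots,\upsilon_t$, uniform on $[0,1]$, and put
\[
\kappa_r:=\frac\theta4K^{-2(t-r)-\upsilon_r}\qquad(0\le r\le t).
\]
Then $\kappa_r\le\theta/4$ and $\kappa_{r+1}\ge K\kappa_r$. Put $w_s(0):=1$, and let $\tau_s$ be the first maximizer of $\kappa_rw_s(r)$ over $0\le r<s$. Call period $s$ \emph{clear} if
\begin{equation}\label{eq:clear}
\kappa_{\tau_s}w_s(\tau_s)>\sum_{0\le r\le t,\ r\ne\tau_s}\kappa_rw_s(r).
\end{equation}
A clear period is well dated, since (\ref{eq:clear}) gives $\sum_{r>\tau_s}w_s(r)\le1/K\le\theta/4$.

Each period is clear with probability at least $1-\eta$. Indeed, given the forecasts, the logarithms of the positive terms $\kappa_rw_s(r)$ are independent and uniform on intervals of length $\ln K$. The probability that two of these terms are within a factor $t+1$ of each other is at most $t(t+1)\ln(t+1)/\ln K\le\eta/2$. Otherwise the largest term exceeds the sum of the rest.

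Moreover, when $\Lambda<K^{-2t-1}$, every term with $r\ge s$ is smaller than the term with $r=0$, and so the largest term has $r<s$. This condition fails with probability at most $t^2K^{2t+1}/|A|\le\eta/2$.

Fix values of $\upsilon_0,\ldots,\upsilon_t$ for which the expected fraction of clear periods is at least $1-\eta$. The dates are now determined by the forecasts, and we apply Proposition \ref{p:core}.

\emph{Step 2: the user.} In case (a) of the proposition, the deviation depends only on $b_s$, and we use the utility (\ref{eq:scheme}).

In case (b), let the decisions be the pairs $(x,\psi)\in X_0\times\Psi$. When $k<10^6$, omit the pair in which $x=1$ and $\psi$ is the constant map $1$; this leaves three decisions. In either case there are at most $k$. The utility of $(x,\psi)$ is that of $x$ in (\ref{eq:scheme}), plus $\kappa_0\one[\psi=\psi_0]$ in every state, plus $\kappa_r\one[\psi=\psi_r]$ in state $a_r$. The added amount lies in $[0,\theta/2]$, and its expectation under $c_s$ is
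\[
\sum_{r=0}^t\kappa_rw_s(r)\one[\psi=\psi_r].
\]
In a clear period this is uniquely maximized by $\psi=\psi_{\tau_s}=\phi_s$.

Suppose that period $s$ is clear and that the conclusion of Lemma \ref{l:dated} holds. Then the best reply is $(\hat x_s,\phi_s)$, or $(1,\id)$ if that pair was omitted. In both cases the swap
\[
(x,\psi)\mapsto(\psi(x),\id)
\]
leads to $(\phi_s(\hat x_s),\id)$, and gains at least $\Gamma_s-2\eta$.

\emph{Step 3: the regret.} In cases (a) and (b) alike, the exceptional periods form an expected fraction of at most $2\eta$, and in them the gain is at least $\Gamma_s-2\eta-4$. The expected swap regret is thus at least $1/(192(D+1))-10\eta\ge1/(400(D+1))$, and (\ref{eq:depth}) applies.
\end{proof}

\subsection{Polynomially Many States}

Part (ii) has a different proof. At each time scale we construct a user who follows the block on which the forecast concentrates. Her gain from a suitable swap is a difference between two consecutive scales, and these differences telescope.

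\begin{proof}[Proof of Theorem \ref{th:swap}(ii)]
Use the states of Lemma \ref{l:fresh}, and the blocks of Section \ref{sus:traps} with one season and $H:=\min\{t,\lfloor k^{1/8}\rfloor\}$. Then $D\le3\ln t$ and $1/(D+1)\ge\rho(k,t)/M$. Put
\[
\nu:=\frac1{10^4HD^2},\qquad G:=10^8HD^4 .
\]
The hypotheses give $2GH^2\le k$ and $|A|\ge10^8HD^3t$. Draw a price $z$ uniformly from $[0.6,0.7]$. Give every block at every level an independent uniform color in $\{1,\ldots,G\}$.

\emph{Step 1: the users.} User $0$ chooses between \emph{out}, which pays $0$, and \emph{in}, which pays $\one[a\in\{a_1,\ldots,a_t\}]-z$. Her swap replaces out by in.

For $1\le j\le D$, let $S(g,h)$ be the set of states $a_r$ such that the $j$-block of $r$ has color $g$ and $h(r)=h$. User $j$ has the decision out, which pays $0$, and the decisions $(g,h,e)$, where $g$ is a color, $h$ is a position, and $e$ is a position or $\emptyset$. The decision $(g,h,e)$ pays
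\[
\Big(\sum_{h'\le h}\one[a\in S(g,h')]-z-\nu h\Big)+\one[e\ne\emptyset]\big(\one[a\in S(g,e)]-z\big).
\]
She has at most $2GH^2\le k$ decisions. Her swap keeps out, and replaces $(g,h,e)$ by $(g,H-1,h)$.

\emph{Step 2: good periods.} Fix $s$, and let $w(Q):=\sum_{r\in Q}w_s(r)$. A block is \emph{heavy} if $w(Q)>z$. There is at most one heavy block at each level, and the heavy blocks are nested. Let $\chi_j$ be the sum of $w(Q)w(Q')$ over the ordered pairs of distinct $j$-blocks of the same color. Period $s$ is \emph{good} if:
\begin{description}
\item[(G1)] $\sum_{r\ge s}w_s(r)<\nu/2$;
\item[(G2)] no block has weight within $2\nu H$ of $z$;
\item[(G3)] $\chi_j<\nu/4$ for all $j\le D$;
\item[(G4)] for each $j\le D$, a heavy $j$-block that does not contain $s$ differs in color from the $j$-block of $s$.
\end{description}

Averaged over $s$, these fail with probabilities at most $2t/(\nu|A|)$, $40(D+1)\nu H$, $4D/(\nu G)$, and $D/G$, respectively. For the second we used that at most $D+1$ blocks have weight above $1/2$, and for the third that $\E\chi_j\le1/G$. The sum of these bounds is at most $0.01/D$.

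\emph{Step 3: the gains in a good period.} Let $E_j$ be the indicator that there is a heavy $j$-block, and $I_j$ the indicator that the $j$-block of $s$ is heavy. Put $J_j:=I_j-zE_j$. Since $I_1=E_1$, user $0$ gains $(1-z)-J_1$. We claim that user $j\ge1$ gains at least
\begin{equation}\label{eq:telescope}
J_j-J_{j+1}-\nu H .
\end{equation}

Suppose that the $j$-blocks of some color have total weight $W\ge1/2$, and that the largest of them has weight $W_1$. Then $\chi_j\ge W(W-W_1)$, and so $W-W_1<\nu/2$ by (G3). By (G2), a color without a heavy block thus has total weight below $z$, and all its decisions are worse than out. This proves (\ref{eq:telescope}) when $E_j=0$.

Now let $Q$ be a heavy $j$-block, of color $g$. By (G2), $(g,H-1,\emptyset)$ is better than out, and so the best reply has the form $(g,h,e)$. The other blocks of color $g$ have total weight below $\nu/2$. By (G2) again, $e$ is the position of the heavy $(j+1)$-block if there is one, and $e=\emptyset$ otherwise.

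The optimality of $h$ implies $c_s(S(g,h))\ge\nu$: compare with $h-1$ if $h>0$, and with $H-1$ if $h=0$. The periods of $Q$ in position $h$ therefore have weight above $\nu/2$. By (G1), one of them precedes $s$. Hence, if $s\in Q$, then $h(s)\ge h$.

Let $f:=\one[s\in Q,\ h(s)=h]$. By (G4), the best reply earns $(f-z-\nu h)+J_{j+1}$. The swap earns $(I_j-z-\nu(H-1))+(f-z)$. Subtracting gives (\ref{eq:telescope}).

\emph{Step 4: summing over the users.} By (G1) we have $I_{D+1}=0$, so $J_{D+1}\le0$. In a good period the gains of the $D+1$ users therefore sum to at least $1-z-D\nu H\ge0.29$. In any period they sum to at least $-8D$. Their expected average sum is at least $0.29\cdot0.99-0.08>0.2$. Some user thus has expected swap regret at least $0.2/(D+1)$.
\end{proof}

Combining this with a known upper bound determines the horizon up to a polynomial, now also as a function of the number of states. Rivkin et al.\ (2026, Theorem 2) give, for each $k$ and $t$, a procedure whose swap regret for all $u\in\mathcal U_k$ is $O(|A|^2\sqrt{k\ln t/t})$, with probability at least $1-t^{-2|A|}$.\footnote{Their bound on the total regret is $O(dL\sqrt{kt\ln t})$, where $d$ is the dimension and $L$ is the Lipschitz constant of the utility in the maximum norm. Here $d=|A|$ and $L\le|A|$.}

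\begin{corollary}
Let $|B|=1$, let $\varepsilon>0$ be below a suitable absolute constant, and let $|A|\ge k\ge\varepsilon^{-8}$. The least $t\ge2$ with $\Eswap(A,B,k)\le\varepsilon$ is
\[
\min\{|A|,\,k^{1/\varepsilon}\}^{\Theta(1)} .
\]
\end{corollary}

\begin{proof}
The upper bound follows from the result just quoted and Theorem \ref{th:comp}(i). Let $M$ be the constant of Theorem \ref{th:swap}. If $t\le|A|^{1/4}$ and $\ln t\le(\ln k)/(2M\varepsilon)$, then the hypotheses of part (ii) hold for small $\varepsilon$, and the regret exceeds $\varepsilon$.
\end{proof}

\subsection{Approximate Best Replies}

A logarithmic lower bound for three decisions holds with linearly many states, and it survives small errors by the user. Call $x$ a \emph{$\delta$-best reply} to $c$ if $u(c,x)\ge\max_{x'}u(c,x')-\delta$.

\begin{theorem}\label{th:robust}
Let $|B|=1$, $|A|\ge10t$, and $\delta\ge0$. For every procedure there are $u\in\mathcal U_3$ and $\mathbf a\in A^t$ such that any choice of $\delta$-best replies has expected swap regret at least
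\[
\frac1{M\ln^2t}-4\delta .
\]
\end{theorem}

\begin{proof}
Use the states of Lemma \ref{l:fresh}, and put
\[
\beta:=\max_{f,g:A\to[0,1]}\ \frac1t\sum_{s=1}^t\E\big[g(c_s)\big(f(a_s)-f(c_s)\big)\big]\in[0,1].
\]

\emph{Step 1: $\beta\ge1/(M\ln t)$.} This is a form of the logarithmic growth of triangular truncation (Kwapie\'n and Pe\l czy\'nski 1970). For $f,g$ with values in $[-1,1]$, the average above is at most $4\beta$ in absolute value. Take $f(a_r)=\sin\omega r$ and $g(a_r)=\cos\omega r$, both zero on the other states. Subtract the same average with $f$ and $g$ interchanged. The terms $f(c_s)g(c_s)$ cancel, and we get
\[
|\varphi(\omega)|\le8\beta,\qquad\text{where}\quad\varphi(\omega):=\frac1t\sum_{s,r}\E[w_s(r)]\sin\omega(s-r).
\]
Also $|\varphi(\omega)|\le\omega t$ for $\omega\ge0$.

Let $p$ and $q$ be the averages over $s$ of $\E\sum_{r<s}w_s(r)$ and $\E\sum_{r\ge s}w_s(r)$. Lemma \ref{l:fresh} gives $q\le0.1$. Taking $g=1$ and $f$ the indicator of $\{a_1,\ldots,a_t\}$ gives $p+q\ge1-\beta$.

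For every integer $m\ge1$ we have $\int_0^\pi\sin(m\omega)\cot(\omega/2)\,d\omega=\pi$. Using $\cot(\omega/2)\le2/\omega$ and splitting the integral at $1/(2t)$, we obtain
\[
\pi(0.8-\beta)\le\pi(p-q)\le\int_0^\pi\varphi(\omega)\cot(\omega/2)\,d\omega\le1+16\beta\ln(2\pi t).
\]
This proves the claim.

\emph{Step 2: the user.} Let $f,g$ attain $\beta$, and draw $z$ uniformly from $[0,2]$. The three decisions pay
\[
u(a,0):=0,\qquad u(a,+):=f(a)-z,\qquad u(a,-):=z-f(a)-\beta g(a).
\]
On this scale the replies are $4\delta$-best. Let $I_s:=[f(c_s),f(c_s)+\beta g(c_s)]\subseteq[0,2]$. Unless $z$ is within $4\delta$ of an endpoint of $I_s$, decision $0$ is taken if and only if $z\in I_s$. Whatever the replies, swapping $0$ for $+$ thus gains at least
\[
(f(a_s)-z)\one[z\in I_s]-2\cdot\one[z\text{ is within $4\delta$ of an endpoint of }I_s].
\]
The expectation of this over $z$ is at least
\[
\tfrac12\beta g(c_s)\big(f(a_s)-f(c_s)\big)-\tfrac14\beta^2-16\delta .
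\]
Averaging over $s$ and the forecasts gives at least $\beta^2/4-16\delta$. Fix a value of $z$ that does at least as well, and rescale.
\end{proof}

\noindent\textbf{Remark.} For fixed $k\ge3$, no reference, and $10t\le|A|\le t^{O(1)}$, the optimal swap regret is thus at least of order $1/\ln^2t$ and at most of order $1/\ln t$. We do not determine its exact order in this range.

\section{Proper Calibeating}\label{s:beat}

Consider the following \emph{randomly weighted average} procedure. In each period $s$, draw fresh independent weights $W_r$ with density $\sin^2(\pi w/2)$ on $[0,2]$, one for each earlier period $r$ with $b_r=b_s$. Forecast
\[
c_s=\frac{\sum_rW_ra_r}{\sum_rW_r}.
\]
If there is no such period, issue a fixed forecast.

\begin{theorem}\label{th:beat}
\emph{(i)} For all $A$, $B$, $k\ge2$, $u\in\mathcal U_k$, $t$, $\mathbf a$, and $\mathbf b$, this procedure satisfies
\[
\E\big[\Reg^u_t(\mathbf c;\mathbf b)\big]\le M\sqrt{|B|k\ln k/t}.
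\]
\emph{(ii)} If $|A|\ge Mt^{14}$, then $\Ebeat(A,B,k)\ge\min\{1,\sqrt{(k+|B|)/t}\}/M$.
\end{theorem}

\subsection{Random Weights}

\begin{proof}[Proof of Theorem \ref{th:beat}(i)]
It suffices to bound the expected total regret in a reference bin of $N$ periods by $M\sqrt{Nk\ln k}$, and then apply the Cauchy--Schwarz inequality. Number these periods $1,\ldots,N$, and put $y_s:=u(a_s,\cdot)$. The expected payoff depends only on the distribution of each forecast, so we may use a single sequence $W_1,W_2,\ldots$ for all periods.

Let $S_s:=\sum_{r\le s}W_ry_r$, and let $\Phi(v)$ be the largest coordinate of $v$. Define
\[
\omega_s(v):=\tfrac12\,\E\big[\Phi(S_{s-1}+2v)+\Phi(S_{s-1}-2v)-2\Phi(S_{s-1})\big].
\]
This is a convex function of $v$ that vanishes at $0$.

The decision $x_s$ maximizes $S_{s-1}$, so $-v(x_s)\le\Phi(S_{s-1}-v)-\Phi(S_{s-1})$ for every $v$. It is independent of $W_s$, which lies in $[0,2]$ and has mean $1$. By Jensen's inequality and convexity, the expected total regret is at most
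\begin{equation}\label{eq:omega-sum}
\sum_{s=1}^N\E\big[\Phi(S_s)-\Phi(S_{s-1})-W_sy_s(x_s)\big]\le\sum_{s=1}^N\omega_s(y_s).
\end{equation}

Let $V_s:=\sum_{r<s}y_ry_r^\top$, and let $V_s^+$ be its pseudoinverse. We claim that
\begin{equation}\label{eq:omega}
\omega_s(v)\le2\|v\|_\infty\ \text{ for all }v,\qquad
\omega_s(v)\le2\pi\|v\|_\infty\sqrt{v^\top V_s^+v}\ \text{ for }v\in\operatorname{range}V_s .
\end{equation}
The first bound is immediate. For the second, write $v=\sum_{r<s}\alpha_ry_r$ with $\|\alpha\|_2^2=v^\top V_s^+v$, and let $p$ be the joint density of $W_1,\ldots,W_{s-1}$. The partial derivatives of $\sqrt p$ are orthogonal in $L^2$, each with norm $\pi/2$. Therefore
\[
\|p-p(\cdot+2\alpha)\|_1\le2\big\|\sqrt p-\sqrt{p(\cdot+2\alpha)}\big\|_2\le2\pi\|\alpha\|_2 .
\]
The function $\varphi(z):=\Phi(z+2v)-\Phi(z)$ is bounded by $2\|v\|_\infty$ in absolute value, and $2\omega_s(v)=\E[\varphi(S_{s-1})-\varphi(S_{s-1}-2v)]$. The second bound follows.

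Lemma \ref{l:sum} in the Appendix shows that (\ref{eq:omega}) bounds the sum in (\ref{eq:omega-sum}) by $M\sqrt{Nk\ln k}$.
\end{proof}

\noindent\textbf{Remark.} The proof uses only that the vectors $u(a,\cdot)$ lie in a $k$-dimensional space with a Euclidean norm satisfying $\|v\|_\infty\le\|v\|_2\le\sqrt k\,\|v\|_\infty$. By John's theorem, it applies to any set of decisions for which best replies exist, with $k$ replaced by the dimension of the span of these vectors (or by $2$, if that is larger). This dimension is at most $|A|$. The procedure is thus also proper calibeating in the sense of Foster and Hart (2026), for all bounded proper scoring rules.

\subsection{The Lower Bound, and Two Decisions}

\begin{proof}[Proof of Theorem \ref{th:beat}(ii)]
The dependence on $|B|$ is standard. Let the state be a fair coin, let the user be paid for guessing it, and let each $b$ occur at least $\lfloor t/|B|\rfloor$ times. The user's expected payoff is $1/2$. In a bin of $N$ periods, the better constant guess earns at least $N/2+\sqrt N/M$ in expectation. The error is thus at least $\sqrt{|B|/t}/M$.

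For the dependence on $k$, let $\mathbf b$ be constant, use the states of Lemma \ref{l:fresh}, and take $\tau_s:=s-1$. Put $m:=\min\{k-1,t\}$ and $n:=\lceil t/m\rceil$. Cut the periods into at most $m$ consecutive segments of length at most $n$, and let $h(r)\ge1$ be the number of the segment of $r$. Let $\sigma_r$ be independent signs with mean $\mu:=1/(4\sqrt n)$. Use the scheme
\[
X_0:=\{0,\ldots,m\},\qquad y_r(x):=\sigma_r\one[x\ge h(r)].
\]

If $\sum_{r<s:\,h(r)=h(s)}w_s(r)\sigma_r\le0$, then $h(s)-1$ has a higher dated score than every $x\ge h(s)$, and so $\hat x_s<h(s)$. Given the forecasts, this event would have probability at least $1/2$ for fair signs. By Pinsker's inequality its actual probability is at least $1/2-\sqrt{n\mu^2/2}\ge1/4$. Since $\sigma_s$ is independent of $\hat x_s$,
\[
\E[y_s(m)-y_s(\hat x_s)]=\mu\,\Prob[\hat x_s<h(s)]\ge\mu/4 .
\]
As in the proof of Theorem \ref{th:comp}(ii), passing from $\hat x_s$ to $x_s$ and including $\gamma$ costs at most $9\eta\le\mu/8$. The error is therefore at least $\min\{1,\sqrt{k/t}\}/M$. The larger of the two lower bounds gives the result.
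\end{proof}

\begin{corollary}
For every $A$ with $|A|\ge2$ and every $t\ge2|B|$,
\[
\sqrt{|B|/t}\,/M\le\Eswap(A,B,2)\le M\sqrt{|B|/t}.
\]
\end{corollary}

\begin{proof}
The lower bound follows from the coin example and (\ref{eq:chain}). For the upper bound, use the randomly weighted average procedure. In a reference bin of $N$ periods, let $R_0$ and $R_1$ be the total gains from always taking decision $0$ and decision $1$. The four possible swaps gain $0$, $R_0$, $R_1$, and $R_0+R_1$.

The proof of Theorem \ref{th:beat}(i) gives $\E R_x\le M\sqrt N$. The weights are fresh in each period, so $R_x$ is a sum of independent terms and has variance at most $N$. Hence $\E[\max\{R_x,0\}]\le M\sqrt N$. Summing over the bins completes the proof.
\end{proof}

\appendix

\section{Appendix}

\subsection{Summing the Second Differences}

The following lemma completes the proof of Theorem \ref{th:beat}(i). It refines the usual determinant argument (see Cesa-Bianchi and Lugosi 2006) so as to avoid a logarithm in $N$.

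\begin{lemma}\label{l:sum}
Let $k\ge2$, let $y_1,\ldots,y_N\in[0,1]^k$, and let $V_s:=\sum_{r<s}y_ry_r^\top$. If the convex functions $\omega_s$ vanish at $0$ and satisfy (\ref{eq:omega}), then $\sum_s\omega_s(y_s)\le M\sqrt{Nk\ln k}$.
\end{lemma}

\begin{proof}
Each term is at most $2$, so we may assume that $N\ge\max\{k,k\ln k\}$. For $\lambda\ge1$ put $q_s(\lambda):=y_s^\top(V_s+\lambda I)^{-1}y_s$. The matrix determinant lemma and $\operatorname{tr}V_{N+1}\le kN$ give
\begin{equation}\label{eq:det}
\sum_s\ln(1+q_s(\lambda))\le k\ln(1+N/\lambda).
\end{equation}
Call $s$ \emph{regular} if $q_s(1)\le1$. By (\ref{eq:det}), the number of irregular periods is at most
\[
k\log_2(1+N)\le M(k\ln k+\sqrt{Nk})\le M\sqrt{Nk\ln k}.
\]
From now on all sums over $s$ are over the regular periods.

Let $\Pi_s^\lambda$ be the projection onto the eigenvectors of $V_s$ with eigenvalues at most $\lambda$. The quantity $\operatorname{tr}(V_s+\lambda I)^{-1}$ starts at $k/\lambda$, is positive, and never increases. By the Sherman--Morrison formula, in a regular period it decreases by
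\[
\frac{y_s^\top(V_s+\lambda I)^{-2}y_s}{1+q_s(\lambda)}\ge\frac{\|\Pi_s^\lambda y_s\|_2^2}{8\lambda^2}.
\]
Together with (\ref{eq:det}), this gives
\begin{equation}\label{eq:two}
\sum_s\|\Pi_s^\lambda y_s\|_2^2\le8k\lambda,\qquad\sum_sq_s(\lambda)\le2k\ln(1+N/\lambda).
\end{equation}

Let $J:=\lfloor\log_{16}(N/k)\rfloor$ and $\lambda:=16^J$. Write $y_s=v_s^0+v_s^1+\cdots+v_s^J+v_s^*$, where the components correspond to the eigenvalues of $V_s$ in $[0,1]$, in $(16^{j-1},16^j]$ for $1\le j\le J$, and in $(\lambda,\infty)$. We have
\[
\|v_s^*\|_\infty\le1+\|\Pi_s^\lambda y_s\|_2,\qquad (v_s^*)^\top V_s^+v_s^*\le2q_s(\lambda).
\]
Apply convexity with weight $1/4$ on each of $v_s^0$ and $v_s^*$, and weight $2^{j-J}/4$ on $v_s^j$; these weights sum to at most $1$. Then (\ref{eq:omega}) yields
\[
\omega_s(y_s)\le2\|v_s^0\|_2+M\sum_{j=1}^J2^{J-j}4^{-j}\|v_s^j\|_2^2+M\big(1+\|\Pi_s^\lambda y_s\|_2\big)\sqrt{q_s(\lambda)} .
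\]
Sum over $s$, using (\ref{eq:two}) and the Cauchy--Schwarz inequality. The three terms contribute at most
\[
M\sqrt{Nk},\qquad Mk\sum_{j=1}^J2^{J+j}\le Mk\sqrt\lambda,\qquad M\sqrt{(N+k\lambda)\,k\ln(1+N/\lambda)}.
\]
Since $N/(16k)<\lambda\le N/k$, each is at most $M\sqrt{Nk\ln k}$.
\end{proof}

\section*{References}
\addcontentsline{toc}{section}{References}
\begin{list}{}{\leftmargin 1.8em \itemindent -1.8em \itemsep 0pt}
\item Abernethy, J., C. Lee, A. Sinha, and A. Tewari (2014), ``Online Linear Optimization via Smoothing,'' \emph{COLT}.
\item Ba\~nuelos, R. and M. Kwa\'snicki (2019), ``On the $\ell^p$-Norm of the Discrete Hilbert Transform,'' \emph{Duke Mathematical Journal} 168, 471--504.
\item Blum, A. and Y. Mansour (2007), ``From External to Internal Regret,'' \emph{Journal of Machine Learning Research} 8, 1307--1324.
\item Cesa-Bianchi, N. and G. Lugosi (2006), \emph{Prediction, Learning, and Games}, Cambridge University Press.
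\item Chen, Y., Z. Huang, M. I. Jordan, and H. Luo (2026), ``Calibeating Made Simple,'' arXiv:2603.22167.
\item Dagan, Y., C. Daskalakis, M. Fishelson, and N. Golowich (2024), ``From External to Swap Regret 2.0: An Efficient Reduction for Large Action Spaces,'' \emph{STOC}.
\item Fichtl, M., C. Guzm\'an, and N. A. Mehta (2026), ``Calibeating for General Proper Losses: A Bregman Divergence Approach,'' arXiv:2605.17269.
\item Fishelson, M., N. Golowich, M. Mohri, and J. Schneider (2025), ``High-Dimensional Calibration from Swap Regret,'' \emph{NeurIPS}.
\item Fishelson, M. and M. Mohri (2026), ``High-Dimensional Online Calibration from Harmonic Weights,'' arXiv:2610.07740.
\item Foster, D. P. and S. Hart (2023), ``\,`Calibeating': Beating Forecasters at Their Own Game,'' \emph{Theoretical Economics} 18, 1441--1474.
\item Foster, D. P. and S. Hart (2026), ``Proper Calibeating,'' arXiv:2605.26703.
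\item Foster, D. P. and R. V. Vohra (1997), ``Calibrated Learning and Correlated Equilibrium,'' \emph{Games and Economic Behavior} 21, 40--55.
\item Foster, D. P. and R. V. Vohra (1998), ``Asymptotic Calibration,'' \emph{Biometrika} 85, 379--390.
\item Hannan, J. (1957), ``Approximation to Bayes Risk in Repeated Play,'' in \emph{Contributions to the Theory of Games, Vol.\ III}, Princeton University Press, 97--139.
\item Hazan, E. and T. Koren (2016), ``The Computational Power of Optimization in Online Learning,'' \emph{STOC}.
\item Hu, L. and Y. Wu (2024), ``Predict to Minimize Swap Regret for All Payoff-Bounded Tasks,'' \emph{FOCS}.
\item Kleinberg, R., R. Paes Leme, J. Schneider, and Y. Teng (2023), ``U-Calibration: Forecasting for an Unknown Agent,'' \emph{COLT}.
\item Kwapie\'n, S. and A. Pe\l czy\'nski (1970), ``The Main Triangle Projection in Matrix Spaces and Its Applications,'' \emph{Studia Mathematica} 34, 43--68.
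\item Li, Z. and A. Tewari (2018), ``Sampled Fictitious Play Is Hannan Consistent,'' \emph{Games and Economic Behavior} 109, 401--412.
\item Luo, H., S. Senapati, and V. Sharan (2024), ``Optimal Multiclass U-Calibration Error and Beyond,'' \emph{NeurIPS}.
\item Noarov, G., R. Ramalingam, A. Roth, and S. Xie (2025), ``High-Dimensional Prediction for Sequential Decision Making,'' \emph{ICML}.
\item Peng, B. (2025), ``High Dimensional Online Calibration in Polynomial Time,'' arXiv:2504.09096.
\item Peng, B. and A. Rubinstein (2024), ``Fast Swap Regret Minimization and Applications to Approximate Correlated Equilibria,'' \emph{STOC}.
\item Rivkin, J., R. N. Deo-Campo Vuong, R. Kleinberg, C. Onyeze, E. Sinanaj, and \'E. Tardos (2026), ``Improved Multi-Dimensional Forecasting for Swap Regret,'' arXiv:2606.29533.
\item Roth, A. and M. Shi (2024), ``Forecasting for Swap Regret for All Downstream Agents,'' \emph{EC}.
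\item Rubin, D. B. (1981), ``The Bayesian Bootstrap,'' \emph{Annals of Statistics} 9, 130--134.
\item Tang, J. (2026), ``Sharp Bounds for High-Dimensional Online Calibration,'' arXiv:2612.46695.
\end{list}

\end{document}
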